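# Muon without Preconditioning: The Exact Rank Penalty in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon reshapes the singular values of its momentum, whereas Shampoo-type methods also store a second-moment matrix. On nonsmooth nonconvex objectives, both designs are known to find $(\rho,\epsilon)$-stationary points at the rate $\rho^{-1}\epsilon^{-3}$, which suggests that the second-moment matrix is dispensable. We prove that it is not. Consider objectives on $r\times n$ matrices, $r\le n$, with initial gap $\Delta$ and gradients satisfying $GG^\top\preceq Q^2$. For every positive definite $Q$ and all small $\epsilon$, the best method that steps along a spectral map of its momentum needs $\Theta(r\|Q\|_{\mathrm F}^2\Delta\rho^{-1}\epsilon^{-3})$ gradients. The lower bound holds with exact gradients, even when the map, normalization, step size, and momentum parameter are chosen from the entire gradient history. Muon with finite Newton–Schulz attains this bound, while a second-moment matrix gives $O(\|Q\|_*^2\Delta\rho^{-1}\epsilon^{-3})$, which can be smaller by a factor of order $r$. We also show that with $k$ diagonal blocks of second moments, the worst-case complexity over $\|Q\|_*\le\gamma$ is $\Theta(k\gamma^2\Delta\rho^{-1}\epsilon^{-3})$. The proof constructs anisotropic gradients whose momentum has a flat spectrum in every round.

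## 1 Introduction

Two designs dominate current work on matrix optimizers. Muon (Jordan et al., 2024) keeps one momentum buffer and approximately orthogonalizes it. Shampoo (Gupta et al., 2018) and its descendants also accumulate Gram matrices of the gradients and use them as preconditioners. The second design costs more memory, and there is evidence that it trains language models with fewer tokens (Eschenhagen et al., 2026). Many variants of Muon try to improve it without this cost, by changing the polynomial, the normalization, or the step size, or by adding one statistic per row.

For smooth objectives, theory gives little reason to pay for a preconditioner. With exact gradients and smoothness in the operator norm, the complexity of Muon has no explicit dependence on the dimension (Kovalev, 2025).

For nonsmooth objectives, there are two guarantees to compare. Suppose that the gradients are $r\times n$ matrices with $r\le n$ and $GG^\top\preceq Q^2$. Jiang et al. (2026) show that Leon, which stores a second-moment matrix, has leading complexity $\|Q\|_*^2\Delta/(\rho\epsilon^3)$. Li and Tsuchiya (2026) show that Muon achieves the same exponents without this matrix, because finite Newton–Schulz smooths the polar map. Their bound is $r\|Q\|_{\mathrm F}^2\Delta/(\rho\epsilon^3)$, and their analysis extends to general spectral maps.

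The ratio $r\|Q\|_{\mathrm F}^2/\|Q\|_*^2$ lies between $1$ and $r$, and it is large when a few directions dominate the gradients. A ratio of upper bounds, however, proves nothing about the methods. A sharper analysis, a better map, or an adaptive momentum schedule might remove it. Hence the question:

> *Can any spectral map of the momentum, however it is tuned, do the work of a second-moment preconditioner?*

### 1.1 Contributions of this paper

We show that it cannot, and we determine the loss up to a universal constant for every $Q$.

**Theorem 1.1** (Informal version of Theorem 5.2). *Fix $Q\succ0$ and let $\epsilon$ be small. Consider methods that step along a spectral map of their momentum, with the map and the momentum parameter chosen deterministically from all previous gradients. On objectives with $\nabla\mathcal L\,\nabla\mathcal L^\top\preceq Q^2$, the optimal complexity of these methods is*
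$$
\Theta\!\left(\frac{r\|Q\|_{\mathrm F}^2\,\Delta}{\rho\epsilon^3}\right).
$$
*A method whose momentum parameter always satisfies $1-\beta_t\ge C\epsilon^2/(r\|Q\|_{\mathrm F}^2)$ has no guarantee at any finite horizon.*

The theorem has three consequences.

1. **Preconditioning is necessary.** Every method in the class is slower than Leon by a factor $\Omega(r\|Q\|_{\mathrm F}^2/\|Q\|_*^2)$, which can be $\Omega(r)$. The class includes the exact polar factor, the tuned quintic, Frobenius normalization, Nesterov momentum, restarts, and adaptive scalar step sizes.
2. **Finite Newton–Schulz is optimal in this class.** No other spectral map improves the bound of Li and Tsuchiya by more than a constant, for any $Q$.
3. **The memory of the momentum must grow with the rank.** Their choice $1-\beta\asymp\epsilon^2/(r\|Q\|_{\mathrm F}^2)$ is the largest possible, up to a constant.

We also quantify how much preconditioning is needed. With second moments restricted to $k$ diagonal blocks, the optimal worst-case complexity over $\|Q\|_*\le\gamma$ is $\Theta(k\gamma^2\Delta/(\rho\epsilon^3))$ (Theorem 5.4). Taking $k=r$ shows that row and column statistics do not remove the rank penalty.

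To our knowledge, these are the first lower bounds that separate a Shampoo-type method from all spectral variants of Muon in nonconvex optimization. The upper bounds are known or are small modifications of known results. Our contribution is the lower bounds.

**Technical contributions.** We construct gradients for which all nonzero singular values of the momentum are equal in every round. A spectral map then determines only a step length, so its shape is irrelevant. The gradients carry a drift of size about $\epsilon/r$ in each of $\Theta(r)$ directions, and this drift prevents stationarity. Let $K\asymp r\|Q\|_{\mathrm F}^2/\epsilon^2$. There are three cases.

- A step shorter than about $\rho/K$ decreases the objective by $O(\rho\epsilon/K)$.
- If the step is long and the momentum holds less than $K$ rounds of drift, we *shake* some singular vectors. When the singular values equal $w$, a gradient of size $q_j$ rotates the $j$th vector by about $q_j/w$ and creates an uphill slope of about $q_j^2/w$. These slopes cancel the drift.
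- If the step is long and the momentum holds more, we *turn* the drift perpendicular to the momentum. The momentum rotates by at most $1/K$, so the gradients within distance $\rho$ of a point cannot cancel.

Only short steps make progress, so $\Omega(K\Delta/(\rho\epsilon))$ rounds are needed. We then realize the sequence as the gradients of a single objective, along almost the whole length of each step.

### 1.2 Related work

**Muon on nonsmooth objectives.** Parshakova et al. (2026) give convex Lipschitz functions on which exact-polar Muon with a fixed momentum parameter fails. Lai et al. (2026) give further counterexamples and prove asymptotic convergence under a particular momentum schedule. The closest work is Li and Tsuchiya (2026). They prove the upper bound that we match, and they observe that the approximation error and the Lipschitz constant of a spectral map cannot both be small. That observation limits their regret bound. Our theorem limits the methods themselves.

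**Matrix preconditioning.** Guarantees in terms of the nuclear norm of a second-moment root go back to one-sided Shampoo and ASGO (Xie et al., 2025a; An et al., 2025). Jiang et al. (2026) obtain them without projections and apply them to nonsmooth nonconvex problems. Kovalev (2026) refines the analysis of Leon. Xie et al. (2025b) compare adaptive methods with normalized steepest descent through different notions of smoothness. For smooth objectives, Tao et al. (2026) separate Muon from SGD, and Zhang and Lin (2026) prove a lower bound for the row-normalized method NorMuon (Li et al., 2025).

**Lower bounds for Goldstein stationarity.** Cutkosky et al. (2023) introduce the online-to-nonconvex conversion and prove that its $\rho^{-1}\epsilon^{-3}$ rate is optimal for stochastic Euclidean problems; see also Kornowski (2026). Those bounds do not distinguish Muon from Leon. Our realization step adapts a device from lower bounds for deterministic algorithms: hide a slope in an unexplored direction and modify the function near the queries (Jordan et al., 2023; Tian and So, 2024). Shaking is a rotational version of the classical alternating example against follow-the-leader.

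## 2 Optimization setting and spectral momentum methods

**Notation.** Matrices belong to $\mathbb R^{r\times n}$ with $r\le n$. The operator, Frobenius, and nuclear norms are $\|\cdot\|_{\mathrm{op}}$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_*$. If $h(0)=0$ and $M=U\operatorname{diag}(\sigma_j)V^\top$ is a singular value decomposition, then $\mathcal H_h(M)=U\operatorname{diag}(h(\sigma_j))V^\top$. The letters $c,C$ and all asymptotic notation refer to universal constants, which we do not optimize.

### 2.1 Objective and stationarity

We start at $W_0=0$. For an $r\times r$ matrix $Q\succeq0$, let $\mathcal F(Q,\Delta)$ be the class of continuously differentiable objectives with
$$
\nabla\mathcal L(W)\nabla\mathcal L(W)^\top\preceq Q^2\quad\text{for all }W,
\qquad
\mathcal L(0)-\inf\mathcal L\le\Delta .
$$
No bound is placed on the Lipschitz constant of the gradient. The oracle is exact, so our lower bounds also apply to stochastic oracles with $\mathbb E[GG^\top]\preceq Q^2$.

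**Definition 2.1** (Jiang et al., 2026). Let $\|\nabla\mathcal L(W)\|_*^{[\rho]}$ be the infimum of $\|\mathbb E\nabla\mathcal L(Y)\|_*$ over finitely supported random matrices $Y$ with $\mathbb EY=W$ and $\mathbb E\|Y-W\|_{\mathrm{op}}\le\rho$. The point $W$ is *$(\rho,\epsilon)$-stationary* if this infimum is at most $\epsilon$.

All methods use the query protocol of the online-to-nonconvex conversion. In round $t$, a learner chooses $X_t$ from the previous gradients, and
$$
W_t=W_{t-1}+X_t,\qquad G_t=\nabla\mathcal L(W_{t-1}+\xi_tX_t),
\tag{1}
$$
where the $\xi_t$ are independent and uniform on $[0,1]$.

After $T$ rounds, the method may output any random point $\widehat W$ in the linear span of its iterates and gradients. This permits every form of iterate averaging. The *complexity* of a family of methods on a class of objectives is the least $T\ge1$ for which some member guarantees $\mathbb E\|\nabla\mathcal L(\widehat W)\|_*^{[\rho]}\le\epsilon$ on the whole class.

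### 2.2 Spectral momentum methods

**Definition 2.2.** A *spectral momentum method* starts from $M_0=N_0=0$. In round $t$, it chooses
$$
h_t\colon[0,\infty)\to[0,\infty)\ \text{ with }h_t(0)=0,\qquad
\beta_t\in[0,1],\qquad \lambda_t\in[\beta_t/3,\beta_t]
$$
as arbitrary deterministic functions of $G_1,\dots,G_{t-1}$. It plays $X_t$, observes $G_t$, and updates its state by
$$
X_t=-\mathcal H_{h_t}(N_{t-1}),\qquad
N_t=G_t+\lambda_tM_{t-1},\qquad
M_t=G_t+\beta_tM_{t-1}.
\tag{2}
$$
We require either that $\lambda_t=\beta_t$ in all rounds (*plain momentum*), or that $h_t>0$ on $(0,\infty)$ in all rounds.

The map $h_t$ need not be monotone or continuous. Since it may depend on the history, it absorbs the step size, the factor $1-\beta$ of an exponential moving average, and any scalar normalization. The method may also know $Q,\Delta,\rho,\epsilon$, and $T$.

Plain momentum covers all the spectral learners of Li and Tsuchiya (2026, Section 4), as well as exact-polar Muon and heavy-ball SGD. The Nesterov direction $G_t+\beta M_t$ is proportional to $N_t$ with $\lambda_t=\beta^2/(1+\beta)$, which is admissible for $\beta\ge1/2$. The tuned quintic $3.4445x-4.7750x^3+2.0315x^5$ of Jordan et al. (2024) is positive for $x>0$, so it is admissible at every depth.

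## 3 Upper bounds from the online-to-nonconvex conversion

For a learner with $\|X_t\|_{\mathrm{op}}\le D$, define the normalized discounted regret
$$
\operatorname{Reg}_t=\max_{\|U\|_{\mathrm{op}}\le1}\sum_{t'=1}^t\beta^{t-t'}\langle G_{t'},X_{t'}/D-U\rangle .
$$
We use two published results, stated here for exact gradients.

**Lemma 3.1** (Jiang et al., 2026; in the form of Li and Tsuchiya, 2026, Lemma 3.1). *Let $\mathcal L\in\mathcal F(Q,\Delta)$, $\beta\in(0,1)$, and $D=(1-\beta)\rho/(4\beta)$. A randomly selected exponential average $\widehat W$ of the query points in (1) satisfies*
$$
\mathbb E\|\nabla\mathcal L(\widehat W)\|_*^{[\rho]}
\le\frac{4\Delta}{(1-\beta)\rho T}
+\frac1T\,\mathbb E\Big[\operatorname{Reg}_T+(1-\beta)\sum_{t<T}\operatorname{Reg}_t\Big].
$$

**Theorem 3.2** (Li and Tsuchiya, 2026, Theorem 5.3). *Let $\epsilon\le\sqrt r\|Q\|_{\mathrm F}$ and $\Delta\ge\rho\epsilon$. Muon with plain momentum, $1-\beta\asymp\epsilon^2/(r\|Q\|_{\mathrm F}^2)$, and a suitable finite Newton–Schulz depth has complexity $O(r\|Q\|_{\mathrm F}^2\Delta/(\rho\epsilon^3))$ on $\mathcal F(Q,\Delta)$.*

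Now let $k$ divide $r$. Let $\mathcal P_k$ keep the $k$ consecutive diagonal blocks of size $r/k$ of an $r\times r$ matrix and set the other entries to zero. *Block Leon* is the learner
$$
\begin{gathered}
M_t=\beta M_{t-1}+G_t,\qquad
V_t=\beta^2V_{t-1}+\mathcal P_k(G_tG_t^\top),\\
X_{t+1}=-D(M_tM_t^\top+V_t)^{-1/2}M_t,
\end{gathered}
\tag{3}
$$
where $M_0=0$ and $V_0$ is a positive multiple of the identity. For $k=1$, this is Leon.

**Proposition 3.3.** *Let $\epsilon\le\gamma$ and $\Delta\ge\rho\epsilon$. Block Leon has complexity $O(k\gamma^2\Delta/(\rho\epsilon^3))$ on $\bigcup_{\|Q\|_*\le\gamma}\mathcal F(Q,\Delta)$.*

The case $k=1$ is due to Jiang et al. (2026), up to a lower-order term. Appendix A gives a short proof for all $k$.

## 4 Lower bound for a general spectral momentum method

We first prove the lower bound on $\mathbb C^d$. Each complex coordinate represents one singular value together with a singular vector that can rotate in a plane. Section 5 transfers the result to matrices.

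### 4.1 The planar model and the lower bound

Regard $\mathbb C^d$ as a real space with $\langle Y,Z\rangle=\operatorname{Re}\sum_j\overline{Y_j}Z_j$. Write $\|Y\|_1=\sum_j|Y_j|$ and $\|Y\|_\infty=\max_j|Y_j|$. Define $\mathcal H_h(Y)_j=h(|Y_j|)Y_j/|Y_j|$, with value zero when $Y_j=0$. Protocol (1) and Definition 2.2 then apply on $\mathbb C^d$.

**Theorem 4.1.** *Let $d=5\ell$ for a positive integer $\ell$, and let $C_0=2\cdot10^6$. Suppose that $jq_j\ge C_0\epsilon$ for $j=1,\dots,d$ and that $\Delta\ge C_0\rho\epsilon$. Put $\Gamma^2=\sum_{j\le3\ell}q_j^2$. Fix a spectral momentum method on $\mathbb C^d$ and a horizon $T\ge1$, and assume one of the following:*

- *(a) $T\le10^{-17}\,\ell\Gamma^2\Delta/(\rho\epsilon^3)$;*
- *(b) the method always chooses $1-\beta_t\ge4\cdot10^7\epsilon^2/(\ell\Gamma^2)$.*

*Then there are a $C^\infty$ function $f\colon\mathbb C^d\to\mathbb R$ and a real linear hyperplane $\mathcal Z$ with the following properties.*

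1. *$|\nabla f(W)_j|\le q_j$ for all $W$ and $j$, and $f(0)-\inf f\le\Delta$.*
2. *If $W\in\mathcal Z$ and $\mathbb E\|Y-W\|_\infty\le\rho$, then $\|\mathbb E\nabla f(Y)\|_1\ge2\epsilon$.*
3. *With probability at least $0.99$, all iterates and gradients of the first $T$ rounds on $f$ lie in $\mathcal Z$.*

### 4.2 Proof of Theorem 4.1

Set
$$
\alpha=32\epsilon,\qquad s=\frac\alpha\ell,\qquad B=1200\alpha,\qquad R=1000\rho,\qquad K=\frac{\Gamma^2}{32Bs}.
$$
The assumptions give
$$
q_j\ge\frac{50B}{j}\ge\frac{10B}{\ell},\qquad K\ge10^4,\qquad 6\alpha R\le\Delta .
\tag{4}
$$
Condition (a) implies $T\le K\Delta/(16BR)$, and condition (b) implies $\beta_t\le1-1/K$. Define the step threshold $D_*=R/K$ in case (a) and $D_*=0$ in case (b). In both cases,
$$
8BTD_*\le\Delta/2 .
\tag{5}
$$

The first $3\ell$ coordinates are *shaking* coordinates, the next $\ell$ are *drift* coordinates, and the last $\ell$ are *clock* coordinates.

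#### 4.2.1 The rotation angles

For $w>0$ and a shaking coordinate $j$, define
$$
\phi_j(w)=\min\left\{\pi,\ \frac1w\Big(\frac Bj+\frac{q_j}{\Gamma}\sqrt{B\min\{w,2Ks\}}\Big)\right\},
\qquad
\vartheta(w)=\frac{s}{\max\{w,Ks\}} .
$$
These are the shaking and turning angles used when the momentum has size $w$.

**Lemma 4.2.** *The following statements hold.*

1. *If $0<w'\le w+s$, then $\phi_j(w)\le1.01\phi_j(w')$ and $\vartheta(w)\le1.01\vartheta(w')$.*
2. *$\phi_j(w)\ge\min\{\pi,400s/w\}$ and $w\phi_j(w)\le B/j+q_j/4$.*
3. *$w\sum_j\phi_j(w)^2\le15B$ for all $w$. If $120s\le w\le2Ks$, then $w\sum_j\phi_j(w)^2\ge360\alpha$.*

*Proof.* Part 2 follows from $B/j\ge B/(3\ell)=400s$ and $\sqrt{2BKs}=\Gamma/4$.

For part 1, note that $\phi_j(w)$ is nonincreasing and $w\phi_j(w)$ is nondecreasing. It therefore suffices to take $w'=w+s$. The claim is immediate if $\phi_j(w+s)=\pi$. Otherwise part 2 gives $w>100s$, and
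$$
\phi_j(w)\le(1+s/w)\,\phi_j(w+s)\le1.01\phi_j(w+s).
$$
The claim for $\vartheta$ follows from $K\ge100$.

For the upper bound in part 3, use $\phi_j(w)\le\min\{\pi,B/(jw)\}+(q_j/\Gamma)\sqrt{B/w}$ and
$$
\sum_{j\ge1}\min\{\pi,y/j\}^2\le\int_0^\infty\min\{\pi,y/x\}^2\,\mathrm dx=2\pi y .
$$
These give $w\sum_j\phi_j(w)^2\le(4\pi+2)B\le15B$.

For the lower bound, suppose first that $w\ge B$. Then $\phi_j(w)\ge(q_j/\Gamma)\sqrt{B/w}$, so $w\sum_j\phi_j(w)^2\ge B$. If $w<B$, then $\phi_j(w)\ge1$ for $j\le\min\{3\ell,\lfloor B/w\rfloor\}$. Hence $w\sum_j\phi_j(w)^2\ge\min\{3\ell w,B/2\}\ge360\alpha$. ∎

#### 4.2.2 A gradient sequence with flat momentum

We simulate the learner on a sequence $G_1,\dots,G_T$ chosen one round at a time. The objective is constructed afterwards. We maintain the invariant
$$
N_t=\mu_tu_t,\qquad u_{t,j}=e^{\mathrm i\theta_{t,j}},
\tag{6}
$$
together with a scalar $w_t$. Initially $\mu_0=w_0=0$ and $\theta_{0,j}=0$.

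By (6), the step in round $t$ is $X_t=-D_tu_{t-1}$, where $D_t=h_t(\mu_{t-1})\ge0$. The numbers $D_t,\beta_t,\lambda_t$ are determined by the previous gradients. We call the round

- *short* if $D_t\le D_*$;
- a *shake* if $D_t>D_*$ and $\beta_tw_{t-1}<Ks$;
- a *turn* if $D_t>D_*$ and $\beta_tw_{t-1}\ge Ks$.

Shakes and turns are the *long* rounds. Round 1 is short because $D_1=0$.

Let $g_t=0$ in a turn and $g_t=s$ otherwise, and set
$$
w_t=g_t+\beta_tw_{t-1},\qquad p_t=\lambda_tw_{t-1},\qquad \mu_t=g_t+p_t .
$$
For $t\ge1$, these satisfy
$$
s\le w_t\le w_{t-1}+s,\qquad w_t/3\le\mu_t\le w_t .
\tag{7}
$$
A shake has $w_t\le2Ks$, and a turn has $w_t\ge Ks$. In case (b), induction gives $w_t\le Ks$, so there are no turns.

The angles change only in the following ways.

- In the $\nu$th long round, each shaking angle $\theta_{t,j}$ changes by $(-1)^\nu\phi_j(w_t)$.
- All drift coordinates share one angle $\psi_t$. It increases by $\vartheta(w_t)=s/w_t\le1/K$ in a turn.

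In particular, the clock angles remain zero. Finally, define
$$
G_t=\mu_tu_t-\lambda_tM_{t-1},
$$
which enforces (6).

To estimate $G_t$, we write $M_t$ as a weighted average of past directions. We have
$$
M_t=\mu_tu_t+(\beta_t-\lambda_t)M_{t-1},\qquad
w_t=\mu_t+(\beta_t-\lambda_t)w_{t-1}.
$$
Define auxiliary random indices as follows: $\tau_0=0$, and independently for each $t$, let $\tau_t=t$ with probability $\mu_t/w_t$ and $\tau_t=\tau_{t-1}$ otherwise. Then $M_t=w_t\,\mathbb Eu_{\tau_t}$. For a fixed round $t$, write $\tau=\tau_{t-1}$. We obtain
$$
G_t=g_tu_t+p_t\,\mathbb E[u_t-u_\tau].
\tag{8}
$$
For plain momentum, $\tau=t-1$. The next lemma controls the lag in the general case. Let $\kappa(x)=1-\cos x$.

**Lemma 4.3.** *For every round $t$ and every shaking coordinate $j$,*
$$
\mathbb E|\theta_{t-1,j}-\theta_{\tau,j}|\le\phi_j(w_t),\qquad
\mathbb E\,\kappa(\theta_{t-1,j}-\theta_{\tau,j})\le\tfrac34\kappa(\phi_j(w_t)).
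$$
*Moreover, $\mathbb E(\psi_t-\psi_\tau)^2\le18\,\vartheta(w_t)^2$.*

*Proof.* Put $J=t-1-\tau$. By (7), $\mathbb P(J\ge\nu)\le(2/3)^\nu$. Comparison with a geometric variable gives, for $y=\frac23(1.01)^2$,
$$
\mathbb E\big[\mathbf 1\{J\ge1\}\,1.01^{2J}\big]\le\frac{y}{3(1-y)}\le\frac34,
\qquad
\mathbb E\big[(J+1)^2\,1.01^{2J}\big]\le\frac{1+y}{3(1-y)^3}\le18 .
\tag{9}
$$

Let $t_1>t_2>\cdots$ be the long rounds in $\{\tau+1,\dots,t-1\}$. Write $\phi_j(w_{t_\nu})=1.01^{t-t_\nu}y_\nu$. By (7) and Lemma 4.2(1), the numbers $y_\nu$ are nonincreasing and at most $\phi_j(w_t)$. The sequence $1.01^{t-t_\nu}$ is increasing, so its alternating partial sums have absolute value at most $1.01^J$. Abel summation therefore gives
$$
|\theta_{t-1,j}-\theta_{\tau,j}|\le\mathbf 1\{J\ge1\}\,1.01^J\phi_j(w_t).
$$
Together with (9), this proves the first claim.

If $0<\phi\le\pi$, $a\ge1$, and $|x|\le a\phi$, then $\kappa(x)\le a^2\kappa(\phi)$. For $|x|\le\phi$, this follows from monotonicity. For $|x|\ge\phi$, it follows from $|\sin(x/2)|/|x|\le\sin(\phi/2)/\phi$. Applying this inequality with $a=1.01^J$ proves the second claim.

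Finally, $\psi_t-\psi_\tau$ is a sum of $J+1$ increments, each between $0$ and $1.01^J\vartheta(w_t)$. The third claim follows from (9). ∎

#### 4.2.3 Long steps make no progress

Let $a_t=\langle G_t,u_{t-1}\rangle$, so that $\langle G_t,X_t\rangle=-D_ta_t$. Thus $a_t$ is the decrease per unit of step length.

**Lemma 4.4.** *The gradient sequence has the following properties.*

1. *$|G_{t,j}|\le q_j$ for all $j$. On clock coordinates, $G_{t,j}=g_t$ is real.*
2. *On drift coordinates, $|G_{t,j}|\le7s$. If $|\psi-\psi_t|\le\pi/12$, then $\langle G_{t,j},e^{\mathrm i(\psi+\pi/4)}\rangle\ge s/8$.*
3. *$|a_t|\le8B$ in every round, and $a_t\le0$ in every long round.*

*Proof.* Fix $t$. We omit it from $g,p,\mu,w$, and we write $\phi_j=\phi_j(w)$ and $\vartheta=\vartheta(w)$. Note that $p\le w$, $w\vartheta\le s$, and $w\vartheta^2\le s/K$.

*Part 2.* Put $x=\psi_t-\psi_\tau\ge0$. By (8), Lemma 4.3, and $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$,
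$$
e^{-\mathrm i\psi_t}G_{t,j}=g+\mathrm i\,p\,\mathbb Ex+\mathrm{err},
\qquad |\mathrm{err}|\le9s/K,
\qquad 0\le p\,\mathbb Ex\le\sqrt{18}\,s .
$$
This gives $|G_{t,j}|\le7s$. In a turn, $p=\mu\ge w/3$ and $x\ge s/w$. In any other round, $g=s$. Hence $g+p\,\mathbb Ex\ge s/3$ always.

The angle $\psi-\psi_t+\pi/4$ lies in $[\pi/6,\pi/3]$, where sine and cosine are both at least $1/2$. The inner product is therefore at least $s/6-9s/K\ge s/8$.

*Part 1.* For clock and drift coordinates, use (8), part 2, and (4). For a shaking coordinate, (8) and Lemmas 4.2(2) and 4.3 give
$$
|G_{t,j}|\le s+2w\phi_j\le3B/j+q_j/2\le q_j .
$$

*Part 3.* By (8), coordinate $j$ contributes to $a_t$ the amount
$$
a_{t,j}=g-\mu\,\kappa(\theta_{t,j}-\theta_{t-1,j})+p\,\mathbb E\,\kappa(\theta_{t-1,j}-\theta_{\tau,j}).
\tag{10}
$$
The last two terms have opposite signs. Hence $a_{t,j}=g$ on clock coordinates, $|a_{t,j}-g|\le9w\vartheta^2$ on drift coordinates, and $|a_{t,j}-g|\le w\phi_j^2/2$ on shaking coordinates. Lemma 4.2(3) now gives
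$$
|a_t|\le5\alpha+9\alpha/K+15B/2\le8B .
$$

In a long round, Lemma 4.3 shows that a shaking coordinate satisfies
$$
a_{t,j}\le g-\big(\mu-\tfrac34p\big)\kappa(\phi_j)\le g-\frac{w\phi_j^2}{60}.
\tag{11}
$$
The second inequality uses $\mu-\frac34p\ge\mu/4\ge w/12$ and $\kappa(\phi)\ge\phi^2/5$ on $[0,\pi]$. We distinguish three cases.

- In a turn, $g=0$ and $\phi_j\ge400\vartheta$. Therefore $a_t\le\ell w\vartheta^2(9-3\cdot400^2/60)<0$.
- In a shake with $w\le120s$, every $\phi_j$ equals $\pi$. Since $\mu=s+p$, the first inequality in (11) gives $a_{t,j}\le-s$. Therefore $a_t\le-3\alpha+2\alpha+9\alpha/K<0$.
- In a shake with $120s<w\le2Ks$, Lemma 4.2(3) gives $a_t\le5\alpha+9\alpha/K-6\alpha<0$. ∎

#### 4.2.4 Realizing the sequence by an objective

Define two real linear functionals of the clock coordinates,
$$
z(W)=-\frac1\ell\sum_{j>4\ell}\operatorname{Re}W_j,
\qquad
x(W)=\frac1\ell\sum_{j>4\ell}\operatorname{Im}W_j,
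$$
and let $\mathcal Z=\{W:x(W)=0\}$. Both functionals are $1$-Lipschitz for $\|\cdot\|_\infty$. All simulated steps and gradients lie in $\mathcal Z$. Moreover,
$$
z_t:=z(W_t)=D_1+\dots+D_t,
$$
so $z$ records the distance traveled.

Put $v_t=\sum_{t'\le t}\langle G_{t'},X_{t'}\rangle$. Let $v$ and $\Psi$ be the piecewise linear functions with $v(z_t)=v_t$ and $\Psi(z_t)=\psi_t$, extended by constants outside $[0,z_T]$. They are well defined, since a step of length zero changes neither $v_t$ nor $\psi_t$. By Lemma 4.4(3) and (5),
$$
\operatorname{Lip}(v)\le8B,\qquad v\ge-8BTD_*\ge-\Delta/2 .
\tag{12}
$$
A turn has length greater than $R/K$ and changes $\psi_t$ by at most $1/K$. Thus
$$
\operatorname{Lip}(\Psi)\le1/R,\qquad |\Psi-\psi_t|\le1/K\ \text{ on }[z_{t-1},z_t].
\tag{13}
$$

Define the affine function $\Lambda_t(W)=v_{t-1}+\langle G_t,W-W_{t-1}\rangle$. It agrees with $v(z(W))$ on the segment from $W_{t-1}$ to $W_t$. We will make $f$ equal to $\Lambda_t$ near most of this segment.

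Let $\eta=1/(200T)$, and call $[z_{t-1}+\eta D_t,\ z_t-\eta D_t]$ the *inner interval* of round $t$. We divide the rounds into groups and assign a closed interval to each group.

- For plain momentum, a short round has $u_t=u_{t-1}$ and $G_t=su_t$ by (8). Consecutive short rounds therefore have the same $\Lambda_t$. Each maximal run of short rounds forms a group, whose interval is the union of its intervals $[z_{t-1},z_t]$. Each long round forms its own group and receives its inner interval.
- Otherwise, Definition 2.2 gives $D_t>0$ for $t\ge2$. Each round forms its own group and receives its inner interval, which is $\{0\}$ for round 1.

In both cases, the intervals $I_\nu$ are pairwise disjoint. Let $\Lambda^\nu$ be the affine function of group $\nu$. Choose $\varrho\in(0,R/K]$ no larger than the distance between any two of the intervals, and put $\delta=B\varrho/8$. Then $\delta\le\alpha R$.

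Choose $C^\infty$ functions on $\mathbb R$ as follows.

- $\chi_\nu$ takes values in $[0,1]$, equals $1$ within distance $\varrho/4$ of $I_\nu$, vanishes at distance at least $\varrho/2$, and satisfies $|\chi_\nu'|\le8/\varrho$.
- $\omega(y)=y$ for $|y|\le\delta/2$, with $0\le\omega'\le1$ and $|\omega|\le\delta$.
- $\omega_0(y)=y$ for $|y|\le R/8$, with $0\le\omega_0'\le1$ and $|\omega_0|\le R$.
- $\tilde v$ is a mollification of $v$, with $|\tilde v-v|\le\delta/4$ and $|\tilde v'|\le8B$.

The objective is
$$
\begin{aligned}
F(W)&=\tilde v(z(W))+\alpha\,\omega_0(x(W)),\\
f(W)&=F(W)+\sum_\nu\chi_\nu(z(W))\,\omega\big(\Lambda^\nu(W)-F(W)\big).
\end{aligned}
$$
At each point, at most one term of the sum contributes to $f$ or to its gradient. For that term,
$$
\nabla f=(1-\chi_\nu\omega')\,\nabla F+\chi_\nu\omega'\,\nabla\Lambda^\nu+\chi_\nu'\,\omega\,\nabla z,
\qquad
\chi_\nu\omega'\in[0,1],\quad|\chi_\nu'\,\omega|\le B .
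\tag{14}
$$

We can now verify the three properties.

*Proof of Theorem 4.1.*

*Property 1.* The vectors $\nabla F$ and $\nabla z$ are supported on the clock coordinates. On the other coordinates, (14) and Lemma 4.4(1) give $|\nabla f_j|\le q_j$. On a clock coordinate, they give
$$
|\nabla f_j|\le(8B+\alpha+B)/\ell\le10B/\ell\le q_j .
$$
Also, $f(0)=\Lambda_1(0)=0$. By (4) and (12),
$$
f\ge-\Delta/2-\delta/4-\alpha R-\delta\ge-\Delta/2-3\alpha R\ge-\Delta .
$$

*Property 2.* Fix $W\in\mathcal Z$. Define a test vector $P$ that equals $0$ on shaking coordinates, $e^{\mathrm i(\Psi(z(W))+\pi/4)}$ on drift coordinates, and $\mathrm i$ on clock coordinates. Then
$$
\|P\|_\infty=1,\qquad
\langle\nabla z,P\rangle=0,\qquad
\langle\nabla F(Y),P\rangle=\alpha\,\omega_0'(x(Y))\ge0 .
$$
Only drift coordinates contribute to $\langle G_t,P\rangle$. Hence (14) and Lemma 4.4(2) give $\langle\nabla f(Y),P\rangle\ge-7\alpha$ for every $Y$.

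Suppose now that $\|Y-W\|_\infty\le R/8$. Then $\langle\nabla F(Y),P\rangle=\alpha$. If $\chi_\nu(z(Y))\ne0$, then $z(Y)$ lies within distance $R/K$ of $[z_{t-1},z_t]$ for some round $t$ in group $\nu$. By (13),
$$
|\Psi(z(W))-\psi_t|\le1/8+2/K<\pi/12 .
$$
Lemma 4.4(2) then gives $\langle\nabla\Lambda^\nu,P\rangle\ge\alpha/8$. By (14), it follows that $\langle\nabla f(Y),P\rangle\ge\alpha/8$ for all such $Y$.

If $\mathbb E\|Y-W\|_\infty\le\rho$, Markov's inequality gives $\mathbb P(\|Y-W\|_\infty>R/8)\le0.008$. Therefore
$$
\|\mathbb E\nabla f(Y)\|_1\ge\mathbb E\langle\nabla f(Y),P\rangle
\ge\frac\alpha8-0.008\cdot\frac{57\alpha}{8}=0.068\alpha\ge2\epsilon .
$$

*Property 3.* With probability at least $1-2\eta T=0.99$, every $\xi_t$ lies in $[\eta,1-\eta]$. On this event, we show by induction that the run on $f$ is the simulated run.

Suppose that the gradients agree before round $t$. Then the learner takes the simulated step. If round $t$ belongs to group $\nu$, its query point satisfies $z\in I_\nu$ and $|\Lambda^\nu-F|\le\delta/4$. Thus $f=\Lambda^\nu$ near the query point, and the oracle returns $G_t$. This completes the induction, so all iterates and gradients lie in $\mathcal Z$. ∎

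## 5 The complexity of Muon and of block preconditioning

### 5.1 From the planar model to matrices

Call a real linear map $\iota\colon\mathbb C^d\to\mathbb R^{r\times n}$ an *embedding of multiplicity $b$* if two conditions hold. First, the singular values of $\iota(Y)$ are the numbers $|Y_j|$, each repeated $b$ times, together with zeros. Second, $\mathcal H_h(\iota(Y))=\iota(\mathcal H_h(Y))$ for all $h$ with $h(0)=0$. Put $\Pi=\iota^*/b$, where $\iota^*$ is the adjoint.

**Lemma 5.1.** *Fix an embedding and a spectral momentum method on matrices, and suppose that the hypotheses of Theorem 4.1 on $q_j$, $\Delta$, and (a) or (b) hold. There is a function $f$ with property 1 of that theorem for which $\mathcal L=f\circ\Pi$ has the following property. With probability at least $0.99$, every $W$ in the span of the first $T$ iterates and gradients satisfies $\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge2\epsilon$.*

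*Proof.* We have $\|\iota(Y)\|_{\mathrm F}^2=b\langle Y,Y\rangle$ and $\|\iota(Y)\|_*=b\|Y\|_1$. The first identity gives $\Pi\circ\iota=\mathrm{id}$. The second gives $\|\Pi W\|_\infty\le\|W\|_{\mathrm{op}}$ by duality. For any differentiable $f$,
$$
\nabla\mathcal L(W)=\iota(\nabla f(\Pi W))/b .
\tag{15}
$$
On gradients of the form $\iota(G_t)/b$, the matrix method plays $\iota(X_t)$, where $X_t$ is played by a spectral momentum method on $\mathbb C^d$ with maps $h_t(\cdot/b)$. Apply Theorem 4.1 to that method.

On the event in property 3, every $W$ in the span has $\Pi W\in\mathcal Z$. If $\mathbb E\|Y-W\|_{\mathrm{op}}\le\rho$, then property 2 and (15) give
$$
\|\mathbb E\nabla\mathcal L(Y)\|_*=\|\mathbb E\nabla f(\Pi Y)\|_1\ge2\epsilon . \qquad ∎
$$

In particular, every admissible output has expected stationarity measure at least $1.98\epsilon$.

### 5.2 Tight complexity of spectral momentum methods

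**Theorem 5.2.** *There are universal constants $c,C>0$ with the following property. Let $10\le r\le n$, and let $Q\succ0$ have eigenvalues $q_1\ge\dots\ge q_r$. Suppose that*
$$
\epsilon\le c\min_j jq_j,\qquad \Delta\ge C\rho\epsilon .
$$
*Fix a spectral momentum method and a horizon $T$ such that either*
$$
\text{(a)}\ \ T\le c\,\frac{r\|Q\|_{\mathrm F}^2\Delta}{\rho\epsilon^3},
\qquad\text{or}\qquad
\text{(b)}\ \ 1-\beta_t\ge\frac{C\epsilon^2}{r\|Q\|_{\mathrm F}^2}\ \text{ always}.
$$
*Then there is an $\mathcal L\in\mathcal F(Q,\Delta)$ such that, with probability at least $0.99$, every $W$ in the span of the first $T$ iterates and gradients satisfies $\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge2\epsilon$.*

*Consequently, the complexity of spectral momentum methods on $\mathcal F(Q,\Delta)$ is $\Theta(r\|Q\|_{\mathrm F}^2\Delta/(\rho\epsilon^3))$, and Muon with finite Newton–Schulz attains it.*

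*Proof.* Write $Q=U\operatorname{diag}(q_j)U^\top$. Put $\ell=\lfloor r/10\rfloor\ge r/20$ and $d=5\ell$, so that $2d\le n$.

For $Y\in\mathbb C^d$, let $E(Y)$ be the $r\times n$ matrix whose $j$th row has entries $\operatorname{Re}Y_j$ and $\operatorname{Im}Y_j$ in columns $2j-1$ and $2j$. All other entries are zero. The rows are orthogonal, so $\iota(Y)=UE(Y)$ is an embedding of multiplicity one. If $|Y_j|\le q_j$ for all $j$, then $\iota(Y)\iota(Y)^\top\preceq Q^2$.

Since the eigenvalues are sorted,
$$
\ell\,\Gamma^2\ge\frac{3\ell^2}{r}\|Q\|_{\mathrm F}^2\ge\frac{3}{400}\,r\|Q\|_{\mathrm F}^2 .
$$
Lemma 5.1 now gives the lower bounds, and (15) shows that $\mathcal L\in\mathcal F(Q,\Delta)$. Theorem 3.2 gives the matching upper bound. ∎

Proposition 3.3 with $k=1$ shows that Leon needs only $O(\|Q\|_*^2\Delta/(\rho\epsilon^3))$ gradients on the same class, under the same query protocol. The following table illustrates the separation. Complexities are in units of $\Delta/(\rho\epsilon^3)$.

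| Eigenvalues of $Q$ | Accuracy range | Best spectral momentum method | Leon |
|---|---|---|---|
| $q_j=1$ | $\epsilon\le c$ | $\Theta(r^2)$ | $O(r^2)$ |
| $q_j=1/j$ | $\epsilon\le c$ | $\Theta(r)$ | $O(\log^2r)$ |
| $q_1=1$ and $q_j=1/(j\log r)$ for $j\ge2$ | $\epsilon\le c/\log r$ | $\Theta(r)$ | $O(1)$ |

### 5.3 Tight complexity of block-diagonal preconditioning

We now allow some second-moment information. Let $n=r$ and let $k$ divide $r$.

**Definition 5.3.** A subspace $\mathcal V\subseteq\mathbb R^{r\times r}$ is *$k$-isotropic* if it is closed under spectral maps, and both $\mathcal P_k(AA^\top)$ and $\mathcal P_k(A^\top A)$ are multiples of the identity for every $A\in\mathcal V$. A learner is a *$k$-block method* if, for every such $\mathcal V$, it acts as a spectral momentum method on gradient sequences in $\mathcal V$.

The definition requires only that the preconditioner reduce to a scalar when its block statistics reveal no anisotropy. For example, a method may accumulate diagonal blocks of the Gram matrices of gradients, momenta, or orthogonalized momenta. It may then apply positive functions of these blocks to the momentum, on either side and before or after the spectral map. Block Leon is a $k$-block method. NorMuon without weight decay is an $r$-block method.

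**Theorem 5.4.** *Let $k\ge16$ be a power of two that divides $r$. Suppose that $\epsilon\le c\gamma/\log k$ and $\Delta\ge C\rho\epsilon$. The complexity of $k$-block methods on $\bigcup_{\|Q\|_*\le\gamma}\mathcal F(Q,\Delta)$ is*
$$
\Theta\!\left(\frac{k\gamma^2\Delta}{\rho\epsilon^3}\right).
$$

*Proof.* The upper bound is Proposition 3.3.

For the lower bound, let $\ell=\lfloor k/10\rfloor$ and $d=5\ell$. Set $q_1=\gamma/2$ and $q_j=\gamma/(2j\log k)$ for $2\le j\le d$. Then
$$
\sum_jq_j\le\gamma,\qquad jq_j\ge\frac{\gamma}{2\log k},\qquad \ell\,\Gamma^2\ge\frac{k\gamma^2}{80}.
$$
Let $J(Y)$ be the $k\times k$ block-diagonal matrix with the $2\times2$ blocks
$$
\begin{pmatrix}\operatorname{Re}Y_j&-\operatorname{Im}Y_j\\ \operatorname{Im}Y_j&\operatorname{Re}Y_j\end{pmatrix},\qquad j=1,\dots,d,
$$
padded with zeros. Let $H$ be an orthogonal $k\times k$ Hadamard matrix, whose entries are $\pm k^{-1/2}$. Each block of $J(Y)$ is $|Y_j|$ times a rotation, so
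$$
\iota(Y)=\big(HJ(Y)H^\top\big)\otimes I_{r/k}
$$
is an embedding of multiplicity $b=2r/k$.

The matrix $J(Y)J(Y)^\top=J(Y)^\top J(Y)$ is diagonal, so its conjugate by $H$ has constant diagonal. Hence the range of $\iota$ is $k$-isotropic. By (15), all gradients of $f\circ\Pi$ lie in this range. A $k$-block method therefore acts on them as a spectral momentum method, and Lemma 5.1 applies.

The resulting objective belongs to $\mathcal F(Q,\Delta)$ for $Q=\iota(q_1,\dots,q_d)/b\succeq0$, and $\|Q\|_*=\sum_jq_j\le\gamma$. ∎

Storing $k$ diagonal blocks takes $r^2/k$ numbers. Within this family, reducing the preconditioner memory by a given factor therefore increases the worst-case number of gradients by the same factor, up to a constant.

### 5.4 Robustness to perturbed queries

For plain momentum, the lower bound does not require the queries to lie exactly on the segments.

**Proposition 5.5.** *For plain momentum, Theorem 5.2(a) remains true if each query is displaced by an arbitrary matrix $Z_t$ with*
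$$
\|\Pi Z_t\|_\infty\le\frac{c\,\rho\epsilon^3}{rT\|Q\|_{\mathrm F}^2\|Q\|_*},
$$
*where $\Pi$ comes from the embedding in the proof of that theorem.*

*Proof.* Every long step exceeds $R/K$, so we may take $\varrho=\eta R/K$ in Section 4.2.4. The function $\Lambda^\nu-F$ is $2\|Q\|_*$-Lipschitz for $\|\cdot\|_\infty$.

Put $\zeta=\delta/(8\|Q\|_*)$, which is at most $\varrho/4$ by (4). After a displacement of size at most $\zeta$, we still have $\chi_\nu=1$, $\chi_\nu'=0$, and $|\Lambda^\nu-F|\le\delta/2$. By (14), the gradient is unchanged. Substituting the parameters shows that $\zeta$ is at least the stated bound. ∎

If $Z_t$ has independent $\mathcal N(0,\rho^2/n)$ entries, its operator norm is of order $\rho$, while $\max_t\|\Pi Z_t\|_\infty=O(\rho\sqrt{\log(rT)/n})$ with high probability. Thus, once $n$ is polynomially large, smoothing the queries at the full radius $\rho$ does not remove the penalty.

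## 6 Conclusion and future work

This paper determined the complexity of spectral momentum methods in nonsmooth nonconvex optimization for every gradient envelope $Q\succ0$ and all sufficiently small $\epsilon$. Finite Newton–Schulz already achieves everything that a spectral map can achieve. The remaining gap to Leon arises because anisotropic gradients can produce a momentum with a flat spectrum. A second-moment matrix retains the information that the momentum loses, and $k$ diagonal blocks of it leave a worst-case penalty of order $k$.

The results are worst-case statements, and the hard objective depends on the method. The learner must be a deterministic function of its gradients and must choose its momentum weights before seeing the current gradient. Random step scaling (Zhang and Cutkosky, 2024), weight decay, error feedback, multiple momentum buffers, and entrywise second moments are outside the model. Whether any of these can remove the rank penalty is open.

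## References

- K. An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- R. Eschenhagen, A. Cai, T.-H. Lee, and H.-J. M. Shi. Clarifying Shampoo: Adapting spectral descent to stochasticity and the parameter trajectory. arXiv:2602.09314, 2026.
- V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.
- R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. *COLT*, 2026. arXiv:2602.08232.
- K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
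- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.
- L. Lai, T. Lin, and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.
- M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
- Z. Li, L. Liu, C. Liang, W. Chen, and T. Zhao. NorMuon: Making Muon more efficient and scalable. arXiv:2510.05491, 2025.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
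- L. Tian and A. M.-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. *Mathematical Programming*, 2024.
- S. Xie et al. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025a.
- S. Xie et al. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025b.
- J. Zhang and T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## Appendix A Proof of Proposition 3.3

We use the augmented potential of Jiang et al. (2026),
$$
\Phi(M,L)=\big\|[\,M\ \ L\,]\big\|_*=\operatorname{tr}(MM^\top+L^2)^{1/2},\qquad L\succ0 .
$$

**Undiscounted regret.** Consider (3) with $\beta=D=1$. In round $t$, write
$$
M=M_{t-1},\quad L=V_{t-1}^{1/2},\quad L_+=V_t^{1/2},\quad E=L_+-L,\quad S=(MM^\top+L^2)^{1/2}.
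$$
Operator monotonicity of the square root gives $E\succeq0$ and $S\succeq L$. The action $X_t=-S^{-1}M$ has operator norm at most one.

Define $\mathcal B(A)=\Phi(M+A,L)-\Phi(M,L)+\langle A,X_t\rangle$. This function is $2$-Lipschitz in the nuclear norm. Concavity of the trace of the square root gives
$$
\mathcal B(A)\le\tfrac12\operatorname{tr}(A^\top S^{-1}A)\le\tfrac12\operatorname{tr}(A^\top L^{-1}A).
$$
Put $Y=L_+^{-1}G_t$, so that $G_t=LY+EY$. Since $2\|EY\|_*\le\operatorname{tr}E+\operatorname{tr}(Y^\top EY)$,
$$
\mathcal B(G_t)\le\tfrac12\operatorname{tr}(Y^\top LY)+2\|EY\|_*
\le\operatorname{tr}E+\operatorname{tr}(Y^\top L_+Y).
$$
The matrix $L_+$ is block diagonal. Using concavity once more,
$$
\operatorname{tr}(Y^\top L_+Y)=\operatorname{tr}\big(L_+^{-1}(V_t-V_{t-1})\big)\le2\operatorname{tr}E .
$$
The triangle inequality also gives $\Phi(M_t,L_+)\le\Phi(M_t,L)+\operatorname{tr}E$. Combining these estimates,
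$$
\langle G_t,X_t\rangle+\Phi(M_t,L_+)-\Phi(M,L)\le4\operatorname{tr}E .
$$
We sum over the rounds and use $\Phi(M,L)\ge\|M\|_*$ and $\Phi(0,L)=\operatorname{tr}L$. The regret after $t$ rounds is then at most $4\operatorname{tr}V_t^{1/2}$.

**Discounting.** For $\beta<1$, the normalized actions in (3) are those of the undiscounted learner on the sequence $\beta^{-t}G_t$. Hence $\operatorname{Reg}_t\le4\operatorname{tr}V_t^{1/2}$ also holds for the discounted $V_t$.

Let $P_1,\dots,P_k$ be the coordinate projections onto the blocks, and let $Q=\sum_jq_je_je_j^\top$ be a spectral decomposition. Then
$$
\operatorname{tr}\mathcal P_k(Q^2)^{1/2}=\sum_\nu\|P_\nu Q\|_*
\le\sum_jq_j\sum_\nu\|P_\nu e_j\|_2\le\sqrt k\,\|Q\|_* .
$$
Put $\bar\gamma=\sqrt k\,\gamma$ and $V_0=(\bar\gamma/(4r))^2I$. Since $V_t\preceq V_0+\mathcal P_k(Q^2)/(1-\beta^2)$, we obtain $\operatorname{Reg}_t\le5\bar\gamma/\sqrt{1-\beta}$.

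**Conversion.** Choose $\sqrt{1-\beta}=\epsilon/(15\bar\gamma)$. Lemma 3.1 gives
$$
\mathbb E\|\nabla\mathcal L(\widehat W)\|_*^{[\rho]}
\le\frac\epsilon3+\frac{900\,\bar\gamma^2\Delta}{\rho\epsilon^2T}+\frac{75\,\bar\gamma^2}{\epsilon T}.
$$
Because $\Delta\ge\rho\epsilon$, the right-hand side is at most $\epsilon$ for $T=O(k\gamma^2\Delta/(\rho\epsilon^3))$. ∎
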